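# A SQUARE-ROOT THRESHOLD FOR DEEP CUTS IN MULTI-ITEM CAPACITATED LOT SIZING

Claude

*Autonomous unpublished manuscript*

The $(l,S)$ bound for multi-item capacitated lot sizing can be computed in rounds, with cuts added for every item and period $l$ that has a violated inequality. Call a cut $\rho$-deep if its violation is at least $1/\rho$ of the largest for the same item and $l$. For $T$ periods and $\rho$ up to a small constant times $\sqrt T$, we construct instances on which every such algorithm using only $\rho$-deep $(l,S)$ inequalities takes $2^{\Omega(\sqrt T/\rho)}$ rounds, however many of them it adds and however it selects them. The instances have at most $T$ items and time-varying data of polynomial bit length. Conversely, if ties in the linear programs are broken lexicographically, adding all $2\sqrt T$-deep cuts finishes every feasible instance with $I$ items in $O(IT^2)$ rounds.

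(INVENTORY/PRODUCTION—LOT SIZING; PROGRAMMING—CUTTING PLANES)

This paper asks how many rounds of cutting planes are needed to compute the standard lower bound for the capacitated lot-sizing problem:

$$
\begin{gathered}
\min\sum_{i=1}^I\sum_{t=1}^T(p_{it}s_{it}+c_{it}x_{it}+f_{it}y_{it}),\qquad s_{i,t-1}+x_{it}=d_{it}+s_{it}\quad\forall i,t,\\
\sum_i x_{it}\le L_t\quad\forall t,\qquad x_{it}\le L_ty_{it},\quad x_{it},s_{it}\ge0,\quad y_{it}\in\{0,1\}\quad\forall i,t.
\end{gathered}\tag{$\mathscr P$}
$$

Here $x$, $s$ and $y$ are the production, stock and set-up variables, $d$ is the demand, $L$ is the capacity, and $s_{i0}=s_{iT}=0$.

Barany, Van Roy and Wolsey (1984a) strengthened $(\mathscr P)$ with the $(l,S)$ inequalities, which describe the convex hull for one uncapacitated item (Barany et al. 1984b). The family is exponentially large. They therefore gave a routine that finds a most violated member for each item and each $l$, and observed that repeated separation and reoptimization eventually reaches the bound. They did not estimate the number of rounds.

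The bound itself is computable in polynomial time, through the formulation of Krarup and Bilde (1977) or the ellipsoid method (Grötschel, Lovász and Schrijver 1981). Our question concerns the cutting plane algorithm, and in particular the principle that strongly violated cuts should be preferred. A bad example for one selection rule would not settle this, since another rule might consult the costs, remember earlier solutions, or add many nearly most violated cuts at once. We allow all of these and restrict only the factor $\rho$ by which a cut may fall short of the largest violation. The smallest $\rho$ that permits polynomial convergence turns out to be $\sqrt T$, up to a logarithmic factor.

Dadush et al. (2020) note the absence of general convergence guarantees for the standard cutting plane loop. The closest negative result that we know is the exponential example for Kelley's (1960) method in Nesterov (2004, §3.3.2). It uses a nonlinear function, one cut per round, and unfavourable choices among multiple optima. On the positive side, Chandrasekaran, Végh and Vempala (2016) obtain polynomial convergence for perfect matchings with specially chosen cuts. Lower bounds from proof complexity, such as Dash (2005), concern instances with no short certificate, whereas here $2IT$ cuts always certify the bound. Dey and Molinaro (2018) survey cut selection, and Cheng and Basu (2026) study its effect on tree size. Our lower bound is in the tradition of Klee and Minty (1972). Like that of Bach et al. (2025) for the active-set method, it defeats a whole class of rules with one instance.

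The paper proceeds as follows. In §1 we define the algorithm and prove the upper bound. In §2 we build a linear program on which deep cuts are forced to operate a counter. In §3 we realize this program inside $(\mathscr P)$, without side constraints. In §4 we deduce the lower bound and adapt it to selection by Euclidean distance, to deletion of slack cuts, and to a priori reformulation.

## 1. An Upper Bound for Deep Cuts

Write $d^i_{tl}=\sum_{u=t}^l d_{iu}$. Let $Q$ be obtained from $(\mathscr P)$ by relaxing $y$ to $[0,1]$ and adding $x_{it}\le d^i_{tT}y_{it}$. The stocks are affine functions of $x$, so we regard $Q$ as a polytope in $R^{2IT}$. We consider only feasible instances.

For an item $i$, a period $l$ and $C=\{1,\dots,l\}\setminus S$, the $(l,S)$ inequality is

$$\sum_{t\in S}x_{it}+\sum_{t\in C}d^i_{tl}y_{it}\ge d^i_{1l}.\tag{1}$$

With $z_t=x_{it}-d^i_{tl}y_{it}$, its *violation* equals $\sum_{t\in C}z_t-s_{il}$. The inequalities with given $i$ and $l$ form the *block* $(i,l)$. The largest violation in this block is

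$$V=\sum_{t\le l}z_t^+-s_{il}=d^i_{1l}-\sum_{t\le l}\min\{x_{it},d^i_{tl}y_{it}\},\tag{2}$$

where $z^+=\max\{z,0\}$. The block is *violated* if $V>0$. An inequality of a violated block is *$\rho$-deep* if its violation is at least $V/\rho$. For a vector $\eta$ we write $\eta(A)=\sum_{t\in A}\eta_t$.

### The Cutting Plane Algorithm

Minimize the cost over $Q$ and the cuts added so far. If there are several optima, take the lexicographically smallest. Stop if no block is violated. Otherwise add one or more violated inequalities from each violated block, and repeat.

An execution is called a *run*, and its *length* is the number of rounds in which cuts are added. A run is *$\rho$-deep* if every cut is $\rho$-deep when it is added. The separation routine of Barany et al., with any treatment of ties, produces a $1$-deep run.

**THEOREM 1.** *Let $\rho\ge2$ and $r=\lceil4T/\rho^2\rceil$. The run that adds all $\rho$-deep inequalities in every round has length at most $4IT(T+1)^r$. In particular, its length is at most $4IT(T+1)$ if $\rho\ge2\sqrt T$.*

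**PROOF.** Order points by cost and then lexicographically. Let $v^*$ be the first point of $Q$ satisfying all the inequalities (1). The points of $Q$ that precede $v^*$ form a convex set. By Helly's theorem there is a set $B$ of at most $2IT$ inequalities (1) such that each of these points violates a member of $B$. Every iterate except the last precedes $v^*$. As in Clarkson (1995), it therefore suffices to bound the number of rounds in which a fixed member of $B$ is violated.

Let this member have the set $C^*$, and consider a round in which its violation is $\gamma>0$. For $t\le l$, put $\eta_t=z_t$ if $t\notin C^*$ and $\eta_t=-z_t$ if $t\in C^*$. The inequality given by the symmetric difference $C^*\triangle A$ has violation $\gamma+\eta(A)$. Hence $V=\gamma+\eta(U)$, where $U=\{t:\eta_t>0\}$. Let $H$ consist of $r$ elements of $U$ with largest $\eta_t$, or of all of $U$ if $|U|\le r$.

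*Case 1. $C^*\triangle H$ is $\rho$-deep.* The round then adds a new inequality whose set differs from $C^*$ in at most $r$ elements. This can happen at most $(T+1)^r$ times.

*Case 2. $\gamma+\eta(H)<V/\rho$.* Then $|H|=r$. Put $\theta=\min_{t\in H}\eta_t$, and define a probability vector supported on $U$ by

$$u_t=\frac{\min\{\eta_t,\theta\}}{r\theta+\eta(U\setminus H)}.$$

We have $r\theta<V/\rho$ and $\eta(U\setminus H)>(1-1/\rho)V$. The denominator thus exceeds both $V/2$ and $\rho r\theta$, so

$$u_t\le2\eta_t/V,\qquad u_t\le1/(\rho r)\le1/2\qquad(t\in U).\tag{3}$$

Let $U'$ and $u'$ belong to a later round of Case 2, and put $A=U\cap U'$. The inequality $C^*\triangle A$ is violated in the later round. It was therefore not $\rho$-deep in the earlier one, which gives $\eta(A)<V/\rho$. By (3),

$$u\cdot u'\le\frac{2}{\rho}\cdot\frac1{\rho r}\le\frac1{2T}.$$

We finish with the counting argument behind the Johnson (1962) bound for codes. If Case 2 occurs $R$ times, the sum of the $R$ vectors has squared norm at least $R^2/T$ and at most $R/2+R^2/(2T)$. Hence $R\le T$.

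Each member of $B$ is thus violated in at most $(T+1)^r+T\le2(T+1)^r$ rounds. Q.E.D.

This run may add exponentially many cuts, but few of them are needed.

**COROLLARY.** *Every feasible instance has a $2\sqrt T$-deep run with $O(IT^2)$ rounds and $O(I^2T^3)$ cuts in total.*

**PROOF.** By the same use of Helly's theorem, each iterate of the run in Theorem 1 is determined by at most $2IT$ of the cuts then present. Mark these cuts. In every round, also mark one most violated cut from each violated block. Adding only the marked cuts, each in its original round, gives the same iterates. Q.E.D.

## 2. A Counter That Deep Cuts Cannot Skip

Fix integers $n,\rho\ge1$, and put $m=4n\rho$ and $q=18\rho$. We need a code, obtained by the usual Gilbert–Varshamov argument (Varshamov 1957).

**PROPOSITION 2.** *There are residues $a_{\mu j}$ modulo $q$, for $1\le\mu\le m$ and $1\le j\le2n$, such that for every nonzero $\delta\in\{-1,0,1\}^{2n}$, fewer than $2n$ of the $m$ sums $\sum_j a_{\mu j}\delta_j$ vanish modulo $q$.*

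**PROOF.** Choose the residues independently and uniformly. For fixed $\delta\ne0$ the sums are independent and uniform. The probability that at least $2n$ vanish is at most $\binom m{2n}q^{-2n}\le(e/9)^{2n}<3^{-2n}$. There are fewer than $3^{2n}$ choices of $\delta$. Q.E.D.

A *state* is a vector $b\in\{0,1\}^{2n}$. Its indices are called *layers*, and layers $2j-1$ and $2j$ form *stage* $j$. Stage $j$ is *resetting* if $(b_{2j-1},b_{2j})=(1,0)$. Layer $k$ is *closed* if

- some stage $j$ with $2j-1>k$ is resetting, or
- $k$ is odd and $b_{k+1}=1$.

Otherwise it is *open*.

A *position* in layer $k$ is a triple $h=(k,\mu,v)$ with $1\le\mu\le m$ and $v$ a residue modulo $q$. There are $N=2nmq=144n^2\rho^2$ positions in all. Position $(k,\mu,v)$ is *active* at $b$ if layer $k$ is open and

$$\sum_{j>k}a_{\mu j}b_j\equiv v\pmod q.\tag{4}$$

An open layer has exactly $m$ active positions. Activity in layer $k$ depends only on $b_{k+1},\dots,b_{2n}$.

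All the activity indicators can be computed by one circuit with $O(N)$ AND, NOT and constant gates. Indeed, the indicator of (4) is obtained from $b_{k+1}$ and two such indicators for layer $k+1$, and the open layers are identified with $O(n)$ gates. The outputs for layer $k$ use no input $b_j$ with $j\le k$.

We linearize the circuit in the standard way (Valiant 1982). Every input and every gate becomes a variable in $[0,1]$, and constants are fixed. A NOT gate gives $w=1-w'$. An AND gate gives $w\le w'$, $w\le w''$ and $w\ge w'+w''-1$. A gate whose inputs are binary is forced to its Boolean value. Fractional inputs always admit a solution, with $w=\min\{w',w''\}$ at AND gates. Let $\Pi$ be the resulting polytope, with further variables $o_1,\dots,o_{2n}\in[0,1]$, and let $g_h$ be the output variable for position $h$.

Put $W_k=(8N)^{2n+1-k}$ for $0\le k\le2n$, so that

$$N\sum_{j>k}W_j\le W_k/4.\tag{5}$$

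For a position $h$ in layer $k$, define

$$\zeta_h=W_k(1-b_k/2-o_k)-W_0(1-g_h).\tag{6}$$

A *cut* is a nonempty set $A$ of positions, and it stands for the inequality $\zeta(A)\le0$. Its *base* is the smallest layer that it meets. It is *live* at a state if all its positions are active there. Given a family of cuts, the *counter program* minimizes $(o_{2n},b_{2n},\dots,o_1,b_1)$ lexicographically over $\Pi$ subject to these cuts.

**PROPOSITION 3.** *For every family of cuts the counter program is feasible. At its optimum $b$ is a state, and $b_k=1$ if and only if some cut of the family with base $k$ is live at $b$. If $b_k=0$, then $o_k=0$.*

**PROOF.** We proceed downwards from $k=2n$. Suppose that the optimal $b_j,o_j$ for $j>k$ have been fixed, with these $b_j$ binary. Then $g_h$ is determined in all layers $j\ge k$, so cuts with base $k$ constrain only $b_k$ and $o_k$.

Any $b_k,o_k\in[0,1]$ satisfying those cuts extend to a feasible point. To see this, put $b_j=o_j=1$ for $j<k$ and complete the gate variables. By (5), a cut with base $j<k$ then has $\zeta(A)\le-W_j/2+W_j/4<0$.

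A cut with base $k$ that is not live has $\zeta(A)\le NW_1-W_0<0$ and imposes nothing. A live one is equivalent to $b_k/2+o_k\ge\tau_A$, where $|\tau_A-1|\le1/4$ by (5). If there is no live one, the minimum is $o_k=b_k=0$. Otherwise the least possible $o_k$ is $\max_A\tau_A-1/2\in[1/4,3/4]$, and this value forces $b_k=1$. Q.E.D.

At an optimum of the counter program put $V=\sum_h\zeta_h^+$, and call $A$ $\rho$-deep if $\zeta(A)\ge V/\rho>0$. The next result shows that a deep cut becomes useless as soon as the upper part of the state changes.

**PROPOSITION 4.** *Suppose that the optimal state $b$ has an open layer $k$ with $b_k=0$, and let $\kappa$ be the smallest such layer. Then $V>0$, and every $\rho$-deep cut $A$ has these properties:*

*(i) $A$ is live at $b$, and its base is at most $\kappa$;*

*(ii) if $A$ is live at a state $b'$, then $b'_j=b_j$ for all $j>\kappa$.*

**PROOF.** A cut containing an inactive position is not violated, so $A$ is live. The active positions of layer $k$ have a common value $\pi_k\le W_k$, and $\pi_\kappa=W_\kappa$. Therefore

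$$V=m\sum_{k\text{ open}}\pi_k^+\ge mW_\kappa>0.$$

By (5), the layers above $\kappa$ contribute at most $W_\kappa/4<V/(2\rho)$ to $\zeta(A)$. If $A$ had fewer than $2n=m/(2\rho)$ positions in each remaining layer, those layers would contribute at most $V/(2\rho)$, and $A$ would not be $\rho$-deep.

So $A$ has at least $2n$ positions in some layer $k\le\kappa$, which proves (i). These positions have distinct indices $\mu$. If they are also active at $b'$, then $\sum_{j>k}a_{\mu j}(b_j-b'_j)$ vanishes modulo $q$ for $2n$ values of $\mu$. Proposition 2 now gives (ii). Q.E.D.

**THEOREM 5.** *Start from a family of cuts, none of which is live at any state. In each round solve the counter program and, if $V>0$, add any nonempty collection of $\rho$-deep cuts. Then cuts are added in at least $2^n-1$ rounds.*

**PROOF.** By Proposition 3, adding cuts with base at most $k$ does not alter $b_{k+1},\dots,b_{2n}$. We prove the following claim by induction on $j$. The theorem is the case $j=n$.

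*Claim.* Suppose that at the start of a round $(b_{2j+1},\dots,b_{2n})=\omega$, and that no stage above $j$ is resetting. Suppose also that no present cut with base at most $2j$ is live at any state ending in $\omega$. Then for at least $2^j-1$ consecutive rounds, beginning with this one, the state ends in $\omega$ and $V>0$.

There is nothing to prove for $j=0$. For $j\ge1$, Proposition 3 gives $b_1=\dots=b_{2j}=0$ at the start. We follow the pair $(b_{2j-1},b_{2j})$ through three phases.

*Phase 1: the pair is $(0,0)$.* Layer $2j-1$ is open, so $\kappa\le2j-1$. By Proposition 4, the cuts added leave $b_{2j}$ and $\omega$ unchanged, and they can be live only at states with $b_{2j}=0$. The process cannot stop in this phase, and there are finitely many cuts. Hence the pair eventually becomes $(1,0)$. The claim for $j-1$, applied with ending $(0,0,\omega)$, shows that the phase lasts at least $2^{j-1}-1$ rounds.

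*Phase 2: the pair is $(1,0)$.* The layers below $2j-1$ are closed, and $\kappa=2j$. The cuts added are live when added, so their bases are $2j-1$ or $2j$. They leave $\omega$ unchanged. While $b_{2j}=0$, the cut that made $b_{2j-1}=1$ stays live. Again the process cannot stop, so after at least one round $b_{2j}$ becomes $1$. Layer $2j-1$ is then closed, which gives $b_{2j-1}=0$.

*Phase 3: the pair is $(0,1)$.* No stage above $j-1$ is resetting. Every present cut with base at most $2j-2$ was added before or during Phase 1. In neither case can it be live at a state ending in $(0,1,\omega)$. The claim for $j-1$ therefore supplies another $2^{j-1}-1$ rounds.

The three phases together contain at least $2^j-1$ rounds. Q.E.D.

## 3. Embedding the Counter in a Lot-Sizing Problem

Itai (1978) and De Loera and Onn (2006) showed how to encode general linear systems in two-commodity flow and three-way transportation problems. Our encoding has an additional requirement. It relies on certain $(l,S)$ inequalities, so every run must be compelled to generate them in its first round.

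We first put $\Pi$ in standard form. Introduce a complement $\bar w=1-w$ for each variable, use the complements to remove negative coefficients, and add slack variables. Call all these variables $w_1,\dots,w_J$. Number the positions $h=1,\dots,N$, and let $k(h)$ be the layer of $h$. For each $h$, with $k=k(h)$, add a variable $e_h$ and the equation

$$e_h+(W_k/2)\bar b_k+W_k\bar o_k+W_0g_h=3W_k/2+W_0.$$

This gives $e_h\ge0$ on $\Pi$, and $\zeta_h=W_{k(h)}-e_h$. Thus $\Pi$ is described by a system

$$\sum_i\alpha_{\nu i}w_i\ \bigl(+\,e_h\text{ if }\nu\text{ is the equation of }h\bigr)=\beta_\nu\quad\forall\nu,\qquad w,e\ge0.\tag{7}$$

Its data are nonnegative integers, it has $O(N)$ nonzero coefficients, and every $w_i$ occurs in it. Put

$$K=N^2+\sum_{\nu,i}\alpha_{\nu i}+\sum_\nu\beta_\nu,\qquad X=4K,\qquad G=7KN.$$

### The Instance

There are *principal* items $0,1,\dots,J$. Every period before $T$ is owned by one of them and is either *long* or *short*. Each long period has a *target*. A *pair of type* $(\alpha,\delta)$ consists of two consecutive short periods, of capacities $G\alpha$ and $G\alpha-\delta$, with demand $2G\alpha$ for the owner in the second. The periods occur in the following order.

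1. Each item $i=1,\dots,J$ owns a long period of target $X$, followed by one pair of type $(\alpha_{\nu i},\alpha_{\nu i})$ for every equation $\nu$ with $\alpha_{\nu i}>0$.
2. For $h=1,\dots,N$, item $0$ owns a long period $t_h$ of target $X+(N-h+1)+W_{k(h)}$, followed by a pair of type $(1,h)$.
3. Item $0$ owns a *final pair* of type $(X,0)$, which ends in period $T-1$.
4. Period $T$ has capacity equal to the total demand of all items.

Let $\bar D$ be the total demand in all the pairs, and put $\Lambda=10KN\bar D$. Long periods have capacity $\Lambda$. Besides its demands in pairs, each principal item has demand $\Lambda$ in period $T$. We call it *permitted* in its own periods and in $T$.

There are two kinds of auxiliary item, each having demand only in period $T$.

- Each long period has a *ballast* item, permitted only in that period. Its demand is $\Lambda$ minus the target.
- Each equation $\nu$ has a *carrier* item of demand $\beta_\nu$. It is permitted in the second period of every pair created for $\nu$. If $\nu$ is the equation of position $h$, it is also permitted in $t_h$.

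Both $I$ and $T$ are $O(N)$. The permissions are not constraints of the instance. They will be enforced by the costs.

Let $F_0$ be the face of $Q$ on which

(a) $y_{it}=0$ whenever item $i$ is not permitted in period $t$;

(b) capacity is fully used in periods $1,\dots,T-2$;

(c) $s_{0,T-1}=0$;

(d) $x_{it}=L_ty_{it}$ whenever $t$ is a short period owned by $i$.

On $F_0$, the owner of a period $t\le T-2$ produces the target (if $t$ is long) or the capacity (if $t$ is short), less any amount made there by a carrier. Condition (c) says that $x_{0,T-1}=GX-\sum_h(x_{0t_h}-h)$. It follows that the owner's production satisfies

$$3K\le x_{it}\le5K\ \text{ in long periods},\qquad x_{it}>5KN\ \text{ in short periods}.\tag{8}$$

Consider a block $(i,l)$ in which $l$ ends a pair of item $i$. A short period $t\le l$ of this item has $d^i_{tl}\ge2L_t$. By (d) and (8),

$$z_t\le-x_{it}<-5KN.\tag{9}$$

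A period in which $i$ is not permitted has $z_t=0$.

For every pair except the final one, the *pinning inequality* is the member of this block whose set $C$ consists of the owner's long periods up to $l$. On $F_0$ it reads

$$\sum_{t\in C}d^i_{tl}y_{it}\ge\Delta_l.\tag{10}$$

Here $\Delta_l$ is the sum, over the owner's pairs up to $l$, of $\delta$ and of any carrier production in the pair. In particular $1\le\Delta_l\le K$. Let $F$ be the set of points of $F_0$ at which all pinning inequalities hold with equality.

**PROPOSITION 6.** *(i) Put $w_i=2Gy_{it}-1$, where $t$ is the long period of item $i\ge1$, and let $e_h$ be the carrier production in $t_h$. This maps $F$ onto the solution set of (7).*

*(ii) On $F$, block $(0,T-1)$ has $z_{t_h}=\zeta_h$ for all $h$, and no other block is violated.*

*(iii) An inequality of block $(0,T-1)$ that is violated somewhere on $F_0$ has violation $\sum_{h\in A}z_{t_h}$ throughout $F_0$, where $A=\{h:t_h\in C\}$.*

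**PROOF.** (i) For an item $i\ge1$, subtract consecutive equations (10). This shows that the carrier of $\nu$ produces $\alpha_{\nu i}w_i$ in the corresponding pair. Hence $w_i\ge0$, and the demand equations of the carriers are exactly (7). For item $0$ the equations (10) are

$$\sum_{j\le h}2G(h-j+1)y_{0t_j}=1+\dots+h,\qquad h=1,\dots,N.$$

Their unique solution is $y_{0t_h}=1/(2G)$ for all $h$.

Conversely, take a solution of (7). Define carrier production and the owners' set-ups in long periods by these formulas. Complete the point using (a)–(d) and the total demands, with $y=1$ in all remaining permitted places.

We check that this point lies in $Q$. The bounds (8) hold, and $x_{0,T-1}\le GX$. Since $0\le w_i\le K$, an owner's set-up in a long period lies in $[1/(2G),1]$. This suffices for the linking constraints because $\Lambda/(2G)\ge5K$ and $d^i_{tT}\ge\Lambda$. The owner's stock at the end of a nonfinal pair is at least $3K-\Delta_l>0$, and by (c) it is zero at the end of the final pair. Lastly, each principal item enters period $T$ with stock at most $\Lambda$, so its production there lies in $[0,\Lambda]$.

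(ii) We have $d^0_{t_h,T-1}=2G(N-h+1+X)$. Hence $z_{t_h}=W_{k(h)}-e_h=\zeta_h$.

Blocks with $l=T$ are never violated on $Q$. By (2), a block with $d_{il}=0$ has the same $V$ as block $(i,l-1)$, or has $V=0$ if $l=1$. It remains to consider the blocks of the pinning inequalities. In such a block, equality in (10) gives $d^i_{tl}y_{it}\le K<x_{it}$ for the owner's long periods. Together with (9), this shows that the pinning inequality has the largest violation in its block. That violation is zero.

(iii) The long periods of item $0$ contribute at most $5KN$ to the violation. By (c) and (9), $C$ therefore contains no short period of item $0$. Periods not owned by item $0$ contribute zero. Q.E.D.

### The Costs

Consider the lexicographic minimization of the following affine functions of $(x,y)$:

1. $\phi_1$, the sum of the slacks of the inequalities made tight in (a)–(d);
2. $\phi_2$, the sum over the pinning inequalities of the left side of (1) minus its right side;
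3. the functions $w_i$ of Proposition 6 that represent $o_{2n},b_{2n},\dots,o_1,b_1$, in this order;
4. every coordinate of $(x,y)$ in turn.

Any polytope obtained from $Q$ by adding inequalities (1) has vertices whose bit length is bounded by one polynomial in $N$, by Cramer's rule. Hence there is an integer $\Omega$ of polynomial bit length with the following property. If the listed functions are weighted by decreasing powers of $\Omega$, their sum has a unique minimizer on each of these polytopes, namely the lexicographic one.

Take this weighted sum as the objective, with $p=0$. Every listed function has nonnegative coefficients on $y$, so $f\ge0$. Total production is constant on $Q$, and adding a multiple of it makes $c\ge0$. The instance of $(\mathscr P)$ is feasible, since $y$ can be rounded up at any point of $F$.

## 4. Lower Bounds for the Cutting Plane Algorithm

**THEOREM 7.** *For all integers $n,\rho\ge1$ there is a feasible instance of $(\mathscr P)$ with $I,T=O(n^2\rho^2)$ on which every $\rho$-deep run has length at least $2^n$. Its data are nonnegative integers of bit length polynomial in $n$ and $\rho$, and every linear program in a run has a unique optimum.*

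**PROOF.** Use the instance of §3.

*The first round.* As $F_0$ is nonempty, the first iterate has $\phi_1=0$ and lies in $F_0$. An owner's set-up variable in a long period has a positive coefficient in $\phi_2$ and does not occur in (a)–(d). It therefore takes its least value, $y_{it}=x_{it}/\Lambda$. By (8) and the choice of $\Lambda$, for every $l<T$ the terms $d^i_{tl}y_{it}$ of an item's long periods sum to at most $1/2$.

By (10), every pinning inequality is now violated by an amount between $1/2$ and $K$. Removing one of the owner's long periods from $C$ lowers the violation by more than $K$. By (9), so does inserting one of its short periods. Every violated inequality of the block thus agrees with the pinning inequality on the permitted periods, and coincides with it on $F_0$. The run must add such a substitute for every pinning inequality.

In block $(0,T-1)$ we have $5K/2\le z_{t_h}\le5K$ for all $h$, so $V\ge5KN/2$. By Proposition 6(iii), a $\rho$-deep inequality of this block has

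$$|A|\ge N/(2\rho)=18nm.$$

No state has more than $2nm$ active positions. Hence none of these sets $A$ is live at any state.

*The later rounds.* Suppose that all earlier iterates lie in $F_0$. By Proposition 6, the cuts present from block $(0,T-1)$ have the form $\zeta(A)\le0$ on $F$, and all other cuts hold throughout $F$. Propositions 3 and 6(i) then show that some point of $F$ is feasible.

Because of the substitutes added in the first round, every feasible point of $F_0$ has $\phi_2\ge0$, with equality exactly on $F$. The iterate therefore lies in $F$. By the third group of objectives, it maps to the optimum of the counter program.

At this iterate only block $(0,T-1)$ can be violated. Its largest violation is $\sum_h\zeta_h^+$, and its $\rho$-deep inequalities give $\rho$-deep cuts of the counter program. From the second round on, the run is thus a process of the kind in Theorem 5. Its total length is at least $1+(2^n-1)$. Q.E.D.

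The requirement that every violated block receive a cut was used only in the first round. Depth was used only in block $(0,T-1)$.

**COROLLARY.** *There is a constant $c_0>0$ such that, whenever $1\le\rho\le c_0\sqrt T$, some instance with $T$ periods and at most $T$ items makes every $\rho$-deep run last at least $2^{\lfloor c_0\sqrt T/\rho\rfloor}$ rounds.*

**PROOF.** Apply Theorem 7 with $\lceil\rho\rceil$ and $n=\lfloor c_0\sqrt T/\rho\rfloor$. For small $c_0$ it uses at most $T$ periods and items. Before choosing the costs, fill the horizon by prefixing *idle* periods, which have no capacity and no demand, and in which no item is permitted. They do not affect the proof. Q.E.D.

Let $R(T,\rho)$ be the length of the shortest $\rho$-deep run, maximized over feasible instances with $T$ periods and at most $T$ items. For $2\le\rho\le c_0\sqrt T$ we have shown

$$2^{\lfloor c_0\sqrt T/\rho\rfloor}\ \le\ R(T,\rho)\ \le\ 4T^2(T+1)^{\lceil4T/\rho^2\rceil},\tag{11}$$

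and the upper bound also holds for larger $\rho$. Thus $R(T,\rho)$ is polynomial in $T$ when $\rho=\Omega(\sqrt T)$ and superpolynomial when $\rho=o(\sqrt T/\log T)$. For fixed $\varepsilon>0$ it is $2^{\Omega(T^\varepsilon)}$ when $1\le\rho\le T^{1/2-\varepsilon}$.

We next consider three common modifications of the algorithm. The *efficacy* of an inequality is its violation divided by the Euclidean norm of its coefficient vector in (1). Barany et al. (1984a) used a priori inequalities of the kind in (iii) below in their experiments.

**PROPOSITION 8.** *The lower bound $2^n$ holds on suitable instances in each of the following settings:*

*(i) for runs in which every cut has at least $1/\sigma$ of the largest efficacy in its block, where $\sigma\ge1$ is an integer, with $I,T=O(n^4\sigma^4)$;*

*(ii) for $\rho$-deep runs that may delete cuts that are slack at the current iterate, with $I,T=O(n^2\rho^2)$;*

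*(iii) for $\rho$-deep runs whose initial formulation contains any or all of the inequalities with $l-\min C\le k^*$, with $I,T=O((k^*+1)n^2\rho^2)$.*

**PROOF.** (i) Take the instance of Theorem 7 with $\rho=8n\sigma^2$. It suffices to show that the cuts added in block $(0,T-1)$ are $\rho$-deep. Let $P=\{h:z_{t_h}>0\}$ and $\bar z=\max_hz_{t_h}$. In the first round $V\ge|P|\bar z/2$. In later rounds $V\ge m\bar z$ and $|P|\le2nm$. In every round, therefore, $V\ge|P|\bar z/(2n)$.

Put $D=2GX$. Then $D\le d^0_{t_h,T-1}\le5D/4$ and $T\le D$. An inequality with position set $A$ has norm at least $D\sqrt{|A|}$. The most violated inequality, with $C=\{t_h:h\in P\}$, has norm at most $2D\sqrt{|P|}$. A selected cut of violation $\gamma$ thus satisfies

$$\gamma^2\ge\frac{V^2|A|}{4\sigma^2|P|}.$$

Since $|A|\ge\gamma/\bar z$, we obtain $\gamma\ge V^2/(4\sigma^2|P|\bar z)\ge V/\rho$.

(ii) Deleting slack cuts does not move the optimum, and Proposition 3 applies to the remaining family. The substitutes for the pinning inequalities are tight on $F$, so they are retained. The cost rises strictly in each round, so no family of cuts recurs and Phases 1 and 2 in Theorem 5 still end. The rest of the proof is unchanged.

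(iii) Insert $k^*$ idle periods after every long period. We show that the a priori inequalities then hold on all of $F_0$, so that they change no iterate.

An inequality (1) with $d_{il}=0$ is implied by its truncation to the item's last earlier period of positive demand. If there is no such period, it is trivial. Inequalities with $l=T$ hold on $Q$. We may therefore assume that $l$ ends a pair of item $i$. Then $l-\min C\le k^*$ excludes every long period from $C$, and (9) shows that the inequality holds. Q.E.D.

## 5. Conclusions

In the worst case, the speed of the $(l,S)$ cutting plane algorithm depends on its willingness to accept weakly violated cuts. If it insists on a violation within a factor $T^{1/2-\varepsilon}$ of the best, neither knowledge of the costs, nor memory, nor an unlimited number of cuts per round makes it polynomial. A factor $2\sqrt T$ is always sufficient.

The hard instances have many items, many zero demands and exponentially large numbers, so they do not contradict the good performance of these inequalities on ordinary data. The upper bound counts rounds and cuts, and we make no claim about the time needed to select the cuts in the corollary to Theorem 1. We have not determined the right exponent in (11), or whether the same threshold holds with a fixed number of items or with stationary costs.
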